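# Overshoot Versus Rate in Universal Tracking: A Characterization of Feedback Linearizable Single-Input Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least overshoot $R(\lambda)$ with which all trajectories of a nonlinear system can be tracked, from all initial states, at exponential rate $\lambda$. The systems are smooth, time-invariant and control-affine on $\mathbb R^n$, $n\ge2$, with a single, nowhere vanishing input field. We prove that if $R(\lambda)=o(\lambda^{n+1})$ then the system is globally feedback linearizable, and that this exponent is sharp. If $R(\lambda)$ is only subexponential, the system has a global triangular form and is locally linearizable on an open dense set. It follows that global linearizability is characterized by the conditioning of fast control contraction metrics. Under a generic bracket condition at one equilibrium ($n\ge3$), we also show that such metrics, and all controllers without preview, have bounded rate whatever their overshoot.

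## I. Introduction

Fast convergence is paid for by large transients. For a controllable linear system with $n$ states and one input, a decay rate $\lambda$ costs an overshoot of order $\lambda^{n-1}$. This peaking phenomenon, and the related cost of fast steering, are classical [1]–[3].

For nonlinear systems, rate and overshoot can be certified together by contraction analysis [4]. Manchester and Slotine [5] introduced *control contraction metrics* (CCMs), which guarantee that every trajectory can be tracked at a given rate, with overshoot set by the conditioning of the metric. They showed that feedback linearizable systems have CCMs, and that some other systems do too. A case of their theorem in which the input matrix drops rank was corrected in [6], and necessary conditions for tracking were studied in [7].

A feedback linearizable system has more than one CCM: it has CCMs of every rate, with polynomial conditioning. We ask which other systems can be tracked fast at such a price.

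The main result of this paper is that, with one nowhere vanishing input field, there are almost none. Overshoot $o(\lambda^{n+1})$ forces the system to be a chain of integrators in global coordinates, and outside a class of triangular systems the overshoot is at least exponential in $\lambda$. These statements cover all controllers, even those that know the whole future of the target. Thus they cannot be evaded by using a more general certificate than a CCM.

The classical criteria for linearizability are in terms of Lie brackets [8], and global versions add conditions such as completeness of certain vector fields [9], [10]. Singular triangular forms were characterized in [11]. The rigidity theorem closest in spirit to ours is that of Baratchart and Pomet [12], by which local topological linearizability implies smooth linearizability at generic points. In contrast, we assume no conjugacy and no bracket condition. The global coordinates are constructed from a performance bound.

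Our local tool, the singular extremal, is standard [13]. Analogous ideas appear in estimation, where uniform infinitesimal observability gives a triangular form at generic points [14], and arbitrarily fast observers require observability [15]. However, we show that the local version of our characterization is false, and most of the proof is global.

## II. Preliminaries and Problem Setup

We consider
$$\dot x=f(x)+b(x)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R,\ n\ge2,\tag{1}$$
with $f,b$ smooth and $b(x)\ne0$ for all $x$. An *arc* is a solution on a compact interval of positive length, with piecewise-continuous input. An *equilibrium* is a point at which $f$ is a multiple of $b$.

The system is *globally feedback linearizable* if a diffeomorphism of $\mathbb R^n$ onto itself and a smooth feedback $u=\alpha(x)+\beta(x)v$, $\beta\neq0$, turn it into a chain of $n$ integrators. Local linearizability is the same notion between open sets.

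Errors are measured in a fixed complete Riemannian metric $g$, with norm $\|\cdot\|$ and distance $d$. The Euclidean metric is the main example. We write $|\cdot|$ for the Euclidean norm in coordinates, and $C$ for positive constants that may change from line to line.

The *least overshoot* $R(\lambda)\in[1,\infty]$ is the infimum of the numbers $R$ with the following property. For every target arc $x^\star$ on any interval $[0,T]$, and every $x_0$, there is an arc $x$ on $[0,T]$ with $x(0)=x_0$ and
$$d(x(t),x^\star(t))\le Re^{-\lambda t}\,d(x_0,x^\star(0)).\tag{2}$$
Inputs are not bounded in advance, and $R$ is common to all targets, as in [5, Thm 1]. If (2) can be achieved for all forward-complete targets, and one exists, then every arc extends to such a target and $R(\lambda)\le R$.

A rule $(x_0,x^\star)\mapsto x$ is a controller *without preview* if $x|_{[0,t]}$ depends only on $x_0$ and $x^\star|_{[0,t]}$. No such restriction is made in defining $R(\lambda)$.

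Let $A=\partial(f+bu)/\partial x$. A smooth matrix function $M(x)>0$ is a *CCM of rate $\lambda$* if, for all $x$, $u$ and $\delta\ne0$,
$$\delta'Mb=0\ \Longrightarrow\ \delta'(\dot M+A'M+MA+2\lambda M)\delta<0.\tag{3}$$
We use the following form of the main theorem of [5], [6]. Proofs of all numbered results are in the appendix.

**Proposition 1.** *A CCM of rate $\lambda$ with $\alpha_1g\le M\le\alpha_2g$, $\alpha_1>0$, yields a controller without preview satisfying (2) with $R=\sqrt{\alpha_2/\alpha_1}$. A CCM on an open set does the same, with some finite $R$, for targets in a given compact subset and small initial errors.*

## III. Overshoot Determines Structure

We call the overshoot *subexponential* if
$$\liminf_{\lambda\to\infty}\lambda^{-1}\log R(\lambda)=0.\tag{4}$$
If this fails, then $R(\lambda)\ge e^{\tau\lambda}$ for some $\tau>0$ and all large $\lambda$.

**Theorem 1.** *For System (1) and any complete metric $g$:*

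1. *$\liminf_{\lambda\to\infty}R(\lambda)/\lambda^{n-1}>0$.*
2. *If (4) holds, then a diffeomorphism of $\mathbb R^n$ and a feedback transform the system to*
$$\dot\xi_i=\phi_i(\xi_1,\dots,\xi_{i+1})\quad(i<n),\qquad\dot\xi_n=v,\tag{5}$$
*where each $\phi_i$ is smooth, and is nondecreasing and onto $\mathbb R$ as a function of $\xi_{i+1}$. The closed set $\Sigma$ on which some $\partial\phi_i/\partial\xi_{i+1}$ vanishes contains no arc, hence no equilibrium and no open set. Off $\Sigma$ the system is locally feedback linearizable.*
3. *If $\liminf_{\lambda\to\infty}R(\lambda)/\lambda^{n+1}=0$, then the system is globally feedback linearizable.*

In particular, failure of local linearizability at a single equilibrium makes the overshoot at least exponential.

We outline the argument. In coordinates with $b=\partial/\partial z$, the variable $z$ can be moved at will, and it drives the remaining states $y$. We pair their dynamics with the adjoint equation for a row vector $p$:
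$$\dot y=F(y,z),\qquad\dot p=-pF_y(y,z).\tag{6}$$
Subscripts $y,z$ on $F$ denote partial derivatives. If $p$ is computed along the target, the error $e=(e_y,e_z)$ satisfies, uniformly on compact sets,
$$\tfrac{d}{dt}(pe_y)=pF_z\,e_z+O(|p||e|^2).\tag{7}$$
So if $pF_z=0$ for a time $T$, one component of a small error cannot be influenced during that time. This costs an overshoot of order $e^{\lambda T}$, and avoiding it forces $F(y,\cdot)$ to move monotonically along a straight line.

The main step is to prove that $F(y,\cdot)$ covers the *whole* line, for every $y$. The orbits of $b$ then form a manifold, which carries a system of the form (1) with one state fewer and comparable overshoot. Induction gives (5).

For CCMs we obtain a converse to [5, Cor. 1].

**Corollary 1.** *System (1) is globally feedback linearizable if and only if there are a complete metric $g$ and CCMs $M_k$ of rates $\lambda_k\to\infty$ with*
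$$g\le M_k\le\kappa_k\,g,\qquad\kappa_k=o(\lambda_k^{2n+2}).$$
*When this holds, $g$ and $M_k$ can be chosen with $\kappa_k=O(\lambda_k^{2n-2})$.*

For given $g,\lambda_k,\kappa_k$, these conditions are convex in $M_k^{-1}$, by [5, Sec. III-B].

## IV. Sharpness of the Conditions

### A. The Exponent

**Proposition 2.** *Let $\phi(s,z)=1+\sinh z-z/(1+s^2)$. For each $n\ge2$, the system*
$$\dot x_i=x_{i+1}\quad(i\le n-2),\qquad\dot x_{n-1}=\phi(x_{n-1},x_n),\qquad\dot x_n=u$$
*is not feedback linearizable near the origin. With $g$ Euclidean, it has CCMs of every rate $\lambda\ge1$ with $\alpha_2/\alpha_1=O(\lambda^{2n+2})$, and $R(\lambda)$ is of exact order $\lambda^{n+1}$.*

### B. There Is No Local Version

**Example 1.** Consider
$$\dot x_1=x_2+x_3^2,\quad\dot x_2=x_3,\quad\dot x_3=x_4,\quad\dot x_4=u.$$
It is nowhere linearizable, since the span of $b,\mathrm{ad}_fb,\mathrm{ad}_f^2b$ is nowhere involutive. In the non-integrable differential coordinates $\omega=(\delta_1-2x_3\delta_2,\delta_2,\delta_3,\delta_4)'$, the differential dynamics are a chain of integrators, except that $\dot\omega_1=(1-2x_4)\omega_2$.

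A constant CCM $P$ of rate 1 for the chain therefore remains one for small $|x_4|$. With $D=\mathrm{diag}(\lambda^3,\lambda^2,\lambda,1)$, the form $\omega'DPD\omega$ is a CCM of rate $\lambda$ on the same set. So on a fixed neighbourhood of the origin there are CCMs with the conditioning $O(\lambda^{2n-2})$ of a linear system.

### C. Two Inputs

**Example 2.** Consider
$$\dot y_1=z_1,\quad\dot y_2=z_2,\quad\dot y_3=y_2+\cos z_1,\quad\dot z_1=u_1,\quad\dot z_2=u_2.$$
The span of the $b_i$ and $[f,b_i]$ is involutive on no open set, so the system is nowhere linearizable by static feedback.

Apply linear error feedback with poles at $-3\lambda$ to the chains $(y_1,z_1)$ and $(y_3,y_2,z_2)$. For $\lambda\ge1$, the first disturbs the second by at most $C\lambda e^{-2\lambda t}|e(0)|$. The transition matrix of the second has norm at most $C\lambda^2e^{-\lambda t}$. Hence $R(\lambda)=O(\lambda^2)$, and claim 3 does not extend to two inputs.

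## V. A Rate Limit Without Preview

Theorem 1 leaves open whether any rate can be bought with enough overshoot. Without preview, typically it cannot.

**Theorem 2.** *Suppose $b$, $[f,b]$ and $[b,[f,b]]$ are linearly independent at an equilibrium. Every neighbourhood $\Omega$ of it contains a compact set $Q$ for which there is a $\lambda^\star<\infty$ with the following property. No controller without preview satisfies (2) with $\lambda>\lambda^\star$ and a finite $R$, even if only for targets in $Q$ and initial errors below a fixed positive bound. In particular, no CCM on $\Omega$ has rate above $\lambda^\star$.*

For $n\ge3$ the hypothesis is an open dense condition on the derivatives of $f,b$ at the equilibrium. It holds for the ball and beam model of [16], with the ball at rest away from the pivot.

The idea is that the covectors of singular extremals span the cotangent space in $y$. Whatever the current error, the target can continue along an extremal that protects a fixed fraction of it.

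## VI. Illustrative Example

Take $g$ Euclidean and
$$\dot x_1=x_2+\cos x_3,\qquad\dot x_2=x_3,\qquad\dot x_3=u.$$
This system has a constant CCM. Indeed, when $\delta_3=-\mu^2\delta_1-\mu\delta_2$, the vector $(\mu\delta_1,\delta_2)$ evolves by the matrix $\mu(A_0+O(\mu))$, with $A_0$ constant and Hurwitz. For small $\mu>0$ there is a common quadratic Lyapunov function, and adding $(\delta_3+\mu^2\delta_1+\mu\delta_2)^2$ to it gives a CCM.

Theorem 2 applies at $(0,-1,0)$, so the rates of its CCMs are bounded. With preview, however, every rate is possible, and
$$\lim_{\lambda\to\infty}\lambda^{-1}\log R(\lambda)=2.$$

For the lower bound, let $T<2$, $p=(1,\,T/2-t)$ and $x_3^\star=\arcsin(T/2-t)$. Then $pF_z=0$ on $[0,T]$, and Lemma 1 in the appendix gives $R(\lambda)\ge e^{\lambda T}/C$.

For the upper bound, let $T>2$ and choose a smooth bump $\psi$ supported in $(0,T)$ with $\int\psi>\int|\dot\psi|$. Set $e_2=q+s\psi$ and $e_3=\dot e_2$. Here $q$ is the cubic that matches $e_2(0),e_3(0)$ and has a double zero at $T$. Then
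$$e_1(T)=e_1(0)+\int_0^T\big(e_2+\cos(x_3^\star+\dot e_2)-\cos x_3^\star\big)\,dt$$
has derivative in $s$ at least $\int\psi-\int|\dot\psi|$. It therefore vanishes at some $s=O(|e(0)|)$, uniformly over targets. The error is $O(|e(0)|)$ until time $T$ and zero afterwards, so $R(\lambda)\le Ce^{\lambda T}$.

## Appendix

*Proof of Proposition 1.* Write the matrix in (3) as $H_0+uH_1$. Since $u$ is arbitrary, $\delta'H_1\delta$ vanishes on the hyperplane $b'M\delta=0$. As $b\ne0$, it factors as $-2(b'M\delta)K_1\delta$ with $K_1(x)$ smooth. Finsler's theorem and a partition of unity give a smooth $\rho$ with $H_0<\rho Mbb'M$. So the differential feedback
$$\delta_u=(-\tfrac12\rho\, b'M+uK_1)\delta$$
contracts $M$-lengths at rate $\lambda$.

Following [5], integrate this feedback along a path $\gamma(s)$, $s\in[0,1]$, starting from $u^\star(t)$. The equation is affine in $u$, so it has a solution $u(s)$. Evolve the path by $\dot\gamma=f(\gamma)+b(\gamma)u$, starting from a minimal $g$-geodesic joining $x^\star(0)$ to $x_0$.

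This is a differential equation in the space of $C^1$ paths, Lipschitz on bounded sets. We have $\gamma(t,0)=x^\star(t)$, and the $M$-norm of $\partial\gamma/\partial s$ decays at rate $\lambda$. By completeness the solution exists as long as the target does, and $x(t)=\gamma(t,1)$ satisfies (2). In the local case, short paths stay in a compact subset of the domain of $M$. ∎

*Conventions for Lemmas 1–6.* For the induction, we allow the state space to be any connected complete Riemannian manifold $X$ of dimension $n\ge2$. Rescaling $b$ does not change the arcs, so we take $\|b\|=1$. Its flow $\varphi_z$ is then complete. Put $\|\delta\|_\perp=\min_s\|\delta-sb\|$.

We consider only rates with $R(\lambda)<\infty$, fix one such rate $\lambda_0$, and put $R_0=2R(\lambda_0)$. A *follower* is an arc satisfying (2) with $R=2R(\lambda)$.

Let $U\subset\mathbb R^{n-1}$ be an open ball about $0$. Let $\iota$ immerse a neighbourhood of $\bar U$ in $X$, transversally to $b$. Then $\Psi(y,z)=\varphi_z(\iota(y))$ is a local diffeomorphism, though perhaps not injective. A *tube* is $U\times\mathbb R$ with the metric and system pulled back by $\Psi$. Its arcs are the solutions of $\dot y=F(y,z)$ with $z$ continuous and piecewise $C^1$.

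Since $\Psi$ is a local isometry, followers can be lifted using the exponential map. So followers exist in a tube, for targets in a compact set and initial errors below a bound depending only on that set and $\lambda$.

**Lemma 1.** *For each compact subset of a tube there is a $C$ such that every arc in it, and every solution $p$ of (6) along that arc, satisfy*
$$|p(0)|\le CR(\lambda)\Big(e^{-\lambda T}|p(T)|+\int_0^Te^{-\lambda t}|pF_z|\,dt\Big).\tag{8}$$

*Proof.* Take a follower with $e(0)=\epsilon\,(p(0)'/|p(0)|,\,0)$, so that $|e(t)|\le CR(\lambda)e^{-\lambda t}\epsilon$. Integrate (7), divide by $\epsilon$, and let $\epsilon\to0$. ∎

**Lemma 2.** *For every tangent vector $\delta$ and every $s$, we have $\|d\varphi_s\delta\|_\perp\le R_0\|\delta\|_\perp$.*

*Proof.* Take a tube in which $\delta$ is based at $(0,0)$. Let the target start there and move $z$ linearly to $s$ in time $h$. Let a follower at rate $\lambda_0$ start at $\epsilon\delta$.

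For small $\epsilon$ and $h$ both arcs stay in a fixed compact set, so their $y$-components change by $O(h)$. Letting $h\to0$ gives a point $(\epsilon\delta_y,z_\epsilon)$ within $R_0\epsilon\|\delta\|+o(\epsilon)$ of $(0,s)$. Divide by $\epsilon$, let $\epsilon\to0$, and minimize over $\delta_z$. ∎

By Lemma 2, after scaling $y$ every tube has a constant $c\ge1$ such that, at all its points,
$$|\delta_y|\le\|\delta\|_\perp\le c|\delta_y|.\tag{9}$$
In particular $y$ is 1-Lipschitz. We write $U=\{|y|<4r\}$.

**Lemma 3.** *In a tube:*

*(a) If $Q\subset\{|y|\le2r\}$ is compact, so is $N(Q)=\{x:d(x,Q)\le r\}$.*

*(b) If $x^\star$ is an arc with $|y^\star|\le2r$, and $2cR(\lambda)|y_0-y^\star(0)|\le r$, then some arc with $y(0)=y_0$ satisfies*
$$d(x(t),x^\star(t))\le2cR(\lambda)e^{-\lambda t}|y_0-y^\star(0)|.$$

*Proof.* (a) Since $|y|\le3r$ on $N(Q)$, it suffices to bound $z$ along unit-speed paths $(y(t),z(t))$ of length at most $2r$ starting in $Q$. By completeness there is a smooth proper function $\chi:X\to[0,\infty)$ with $\|d\chi\|\le1$ [17]. Put
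$$H(t,\theta)=\chi(\Psi(y(t),\theta z(t))),\qquad\theta\in[0,1].$$
The derivative $H_t$ is uniformly bounded at $\theta=0$ and $\theta=1$. When $z(t)=0$ it is affine in $\theta$, hence bounded for all $\theta$. When $z(t)\ne0$, an interior maximizer of $H(t,\cdot)$ has $d\chi(b)=0$, so $|H_t|\le c$ there by (9). Hence $\max_\theta H$ grows at a bounded rate, and all the points $\Psi(y(t),\theta z(t))$ lie in one compact subset of $X$.

In the tube, write the one-form $g(b,\cdot)$ as $dz+\omega\,dy$. Its Lie derivative along $b$ is $\omega_z\,dy$, which is the pull-back of a smooth form on $X$ annihilating $b$. By compactness and (9), $\omega_z$ is bounded at the points $(y(t),\theta z(t))$. So $|\omega|\le C(1+|z|)$ along the path, and $|\dot z|\le1+|\omega|$. Gronwall's inequality bounds $z$.

(b) Let $Q$ be the image of $x^\star$. Starting at $x^\star(0)$, lift the segment from $y^\star(0)$ to $y_0$ orthogonally to $b$. The lift has length at most $c|y_0-y^\star(0)|\le r$, so it exists by (a).

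Divide it into pieces so short that followers exist for targets in $N(Q)$. From each division point in turn, follow the preceding arc. The triangle inequality keeps all these arcs in $N(Q)$ and gives the estimate. ∎

**Lemma 4.** *Under (4), each curve $F(y,\cdot)$ is constant or moves monotonically, in the weak sense, along a straight line.*

*Proof.* If the increments over two adjacent intervals are not nonnegative multiples of a common vector, some covector is positive on the first and negative on the second. So suppose that, on a compact interval $J$, the maximum of $p_0F(y_0,\cdot)$ exceeds both endpoint values.

This remains true for $(y,p)$ in a compact neighbourhood of $(y_0,p_0)$. There is a $T>0$ such that solutions of (6) from $(y_0,p_0)$ with $z(t)\in J$ stay in that neighbourhood on $[0,T]$.

At each time $kh$, choose a maximizer of $pF(y,\cdot)$ over $J$. Move $z$ to it linearly in time $h^2$, and hold it until time $(k+1)h$. The maximizer is interior, so $\int_0^T|pF_z|\,dt=O(h)$. Letting $h\to0$ in (8) gives $R(\lambda)\ge e^{\lambda T}/C$, contradicting (4). ∎

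**Lemma 5.** *Under (4), $|F(y,z)|\to\infty$ as $z\to\pm\infty$, for every $y$.*

*Proof.* Otherwise, by Lemma 4, we may recentre the tube and possibly reverse $b$ so that $F(0,z)$ is bounded for $z\ge0$. Write $y=(\ell,w)$ with $\ell$ scalar. There are two cases.

* *Case A: $F(0,\cdot)$ is constant.* Put $S=\{0\}$ and take $B>|F(0,0)|$.
* *Case B: $F(0,z_1)\ne F(0,z_2)$ for some $z_1<z_2$.* Shrink the tube and change the coordinates $y$ so that $F(y,z_2)-F(y,z_1)$ points along the positive $\ell$-axis, scaling to retain (9). By Lemma 4, $\dot w=G(y)$ and $\dot\ell=\phi(y,z)$ with $\phi$ nondecreasing in $z$. Put $S=\{w=0,\ \ell\le0\}$, and take $B$ larger than $\sup|G|$ and $\sup_z\phi(0,z)$.

In both cases take also $B\ge\sup_y|F(y,0)|$. Let $\sigma(y)$ be the Euclidean distance from $y$ to $S$, and put $L=cR_0\ge2$.

*Step 1: arcs leave $S$ slowly.* Given a compact set $Q$, for all sufficiently small $h$ every arc in $Q$ with $y(0)\in S$ satisfies $\sigma(y(h))\le2Bh$.

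In Case A this holds because $|F|<B$ at points of $Q$ with $y$ near $0$. In Case B we have $|w(h)|\le Bh$. If $\ell(h)>0$ then $y=O(h)$ along the arc, since $F$ is bounded on $Q$. Hence $\phi<B$ along it, and $\ell(h)\le Bh$.

*Step 2: tracking propagates this bound.* We claim that every arc with $|y|\le r$ satisfies
$$\sigma(y(T))\le L\big(\sigma(y(0))+2BT\big),\tag{10}$$
provided the right-hand side is at most $r$.

Let $Q$ be the closed $r$-neighbourhood of the arc. It is compact by Lemma 3(a), and lies in $\{|y|\le2r\}$. Choose $h=T/k$, $k$ an integer, small enough for Step 1.

At each of the times $0,h,\dots,T-h$, use Lemma 3(b) with rate $\lambda_0$ to replace the remainder of the current arc by one whose $y$-component starts at the nearest point of $S$. The first replacement moves the arc by at most $L\sigma(y(0))$. By Step 1, each later one moves it by at most $2LBh$. Inductively, all these arcs stay in $Q$. The last one ends with $\sigma\le2Bh$, which proves (10).

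*Step 3: a value function that cannot be flat.* Put
$$s_1=\frac r{4L},\qquad s_0=\frac{s_1}{8L},\qquad T=\frac{s_0}{8LB}.$$
For $s\in[s_0,s_1]$, call an arc on $[0,T]$ *admissible for $s$* if $|y|\le r$ and $y(0)=(s,0)$. Let $\psi(s)$ be the supremum of $\sigma(y(T))$ over these arcs.

The arc with $z\equiv0$ shows that $\psi(s)>s/2$. By (10), admissible arcs have $\sigma\le2Ls\le r/2$ throughout. Therefore
$$\psi(s_1)-\psi(s_0)\ge s_1/2-2Ls_0=s_1/4.$$

Any admissible arc with $\sigma(y(T))>s/2$ satisfies $|y|=\sigma(y)\le r/2$ throughout. This is clear in Case A. In Case B, if $\ell(t)\le0$ at some time, then $\sigma(y(t))\le BT$, and (10) gives $\sigma(y(T))\le3LBT<s/2$.

Now let $\lambda$ be arbitrary and $2cR(\lambda)|s-\bar s|\le r/2$. Lemma 3(b) turns each such arc into one admissible for $\bar s$, so
$$\psi(s)-\psi(\bar s)\le2cR(\lambda)e^{-\lambda T}|s-\bar s|.$$
Summing over a fine partition of $[s_0,s_1]$ gives $R(\lambda)\ge e^{\lambda T}/(8c)$, contradicting (4). ∎

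**Lemma 6.** *Under (4), there is a diffeomorphism $X\cong Y\times\mathbb R$ under which $b=\partial/\partial z$ and*
$$\dot y=f_1(y)+b_1(y)\phi(y,z).$$
*Here all data are smooth, $b_1$ is nowhere zero, and $\phi(y,\cdot)$ is nondecreasing and onto $\mathbb R$. The system $\dot y=f_1+b_1v$ satisfies (4) for a complete metric on $Y$.*

*Proof.* In a tube, monotonicity and continuity strengthen Lemma 5 as follows. For any $B$, we have $|F(y,z)|>B$ for all $y$ near $0$ and all $|z|$ beyond a common bound. By (9), $|F|\le\|f\circ\Psi\|$.

So, given a compact set, each point has a neighbourhood whose images under $\varphi_z$ miss that set for all large $|z|$. The flow is therefore a proper and free action of $\mathbb R$. Its orbit space $Y$ is a smooth manifold [18, Thm 21.10], and $X\to Y$ is a principal $\mathbb R$-bundle, hence trivial.

Give $Y$ the metric $\|\cdot\|_\perp$ evaluated at $z=0$. By Lemma 2 the projection is $R_0$-Lipschitz. Also, paths in $Y$ lift orthogonally to $b$, from any point of the initial fibre, with length multiplied by at most $R_0$. These lifts exist because $X$ is complete. Thus closed balls in $Y$ lie in projections of compact balls, and $Y$ is complete.

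Put $f_1=F(\cdot,0)$, and let $b_1(y)$ be the unit vector in the direction of motion of $F(y,\cdot)$. Locally it is the normalization of $F(y,z_2)-F(y,z_1)$, so it is smooth. By Lemmas 4 and 5, $\phi=\langle F-f_1,b_1\rangle$ has the stated properties.

Finally, let $y^\star$ be an arc of the reduced system on $[0,T]$ with input $v$, and let $y_0\ne y^\star(0)$. At each time $kh$, choose $z_k$ with $\phi(y^\star(kh),z_k)=v(kh)$, move $z$ to $z_k$ in time $h^2$, and hold it. The $z_k$ are bounded independently of $h$ by the first paragraph, and $\phi(y^\star,z)\to v$ in $L^1$. By Gronwall's inequality we obtain arcs $x^h$ in $X$ whose projections start at $y^\star(0)$ and converge uniformly to $y^\star$.

Follow $x^h$ from a point over $y_0$ within $R_0\,d(y_0,y^\star(0))$ of $x^h(0)$. The projection of the follower is an arc of the reduced system, and for small $h$ it satisfies (2) with $R=3R_0^2R(\lambda)$. So (4) is inherited. ∎

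*Proof of Theorem 1.* If (4) fails, claim 1 is immediate and the other claims are vacuous. So assume (4), and apply Lemma 6 repeatedly. The last quotient is a one-dimensional factor of $\mathbb R^n$, hence contractible, hence a line. Let $\xi_1$ be a coordinate on it increasing along its input field, and let $\xi_2,\dots,\xi_n$ be the successive fibre coordinates.

On the quotient of dimension $i$, the input field is a positive multiple of $\partial/\partial\xi_i$. Substituting the function $\phi$ of Lemma 6 for its input gives (5), with each $\phi_i$ nondecreasing and onto.

Put $a_i=\partial\phi_i/\partial\xi_{i+1}\ge0$, $y=(\xi_1,\dots,\xi_{n-1})$ and $z=\xi_n$. Along an arc, solve (6) with $p(0)=(1,0,\dots,0)$. By triangularity, $(p_{i+1},\dots,p_{n-1})$ starts at zero and obeys a linear equation forced only by $p_ia_i$. Hence
$$|p_{i+1}(t)|\le C\int_0^t|p_ia_i|\,ds,\qquad pF_z=p_{n-1}a_{n-1}.$$
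We draw three conclusions from this and (8).

* Always $pF_z=O(t^{n-2})$, so $R(\lambda)\ge\lambda^{n-1}/C$. This is claim 1.
* If an arc lay in $\Sigma$, some $a_i$ would vanish on a subarc, by Baire's theorem. Starting there we would get $pF_z\equiv0$, contradicting (4).
* If some $a_i$ vanishes at a point, take the smooth solution through that point with $z$ constant. Since $a_i\ge0$ on both sides of $t=0$, we have $a_i=O(t^2)$. So $pF_z=O(t^n)$ and $R(\lambda)\ge\lambda^{n+1}/C$. Thus $\Sigma$ is empty under the hypothesis of claim 3.

Now put $\zeta_1=\xi_1$ and $\zeta_{i+1}=\dot\zeta_i$ for $i<n$. By induction,
$$\zeta_{i+1}=q_i+a_1\cdots a_{i-1}\,\phi_i,$$
where $q_i$ and $a_1\cdots a_{i-1}$ depend only on $\xi_1,\dots,\xi_i$. So $\xi\mapsto\zeta$ has a triangular Jacobian with diagonal entries $1,a_1,a_1a_2,\dots$. Off $\Sigma$ it is a local diffeomorphism which, with a feedback, gives a chain of integrators.

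If $\Sigma$ is empty, each $\zeta_{i+1}$ is strictly increasing and onto in $\xi_{i+1}$. The map is then a diffeomorphism of $\mathbb R^n$ onto itself. ∎

*Proof of Corollary 1.* Given such metrics, Proposition 1 yields $R(\lambda_k)\le\sqrt{\kappa_k}$, and Theorem 1 applies.

Conversely, (3) is invariant under coordinate change and feedback [5, Thm 2], so we may work with the chain itself. Let $P\ge I$ be a constant CCM of rate 1, and put $D=\mathrm{diag}(\lambda^{n-1},\dots,\lambda,1)$. For $\lambda\ge1$, $DPD$ is a CCM of rate $\lambda$, with $I\le DPD\le C\lambda^{2n-2}I$. ∎

*Proof of Proposition 2.* At the origin $[f,b]=0$, which rules out linearizability. Write $s=x_{n-1}$ and $z=x_n$. Direct calculation gives
$$\phi_z\ge\frac{z^2}2+\frac{s^2}{1+s^2},\qquad\phi_s^2\le2\phi_z,\qquad|\phi|\le3(1+\phi_z).$$
Let $(G,H)$ be the chain of $n-1$ integrators, and $P$ a constant CCM of rate 2 for it with $H'PH=1$. The vector $\hat\delta=(\lambda^{n-2}\delta_1,\dots,\delta_{n-1})'$ satisfies
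$$\dot{\hat\delta}=\lambda G\hat\delta+H(\phi_s\delta_{n-1}+\phi_z\delta_n).$$
Put $\nu=H'P\hat\delta$ and $V_0=\hat\delta'P\hat\delta-\nu^2\ge0$. The form $V_0$ has $H$ in its kernel, so $\dot V_0\le-4\lambda V_0+C\lambda|\nu|\sqrt{V_0}$.

With $m(s)=2-\tanh(\kappa\lambda s)$ and constants $\kappa,k\ge1$, define
$$V=\delta'M\delta=V_0+m\nu^2+\Big(\nu+\frac{\delta_n}{k\lambda^3}\Big)^2.$$
The condition $\delta'Mb=0$ reads $\delta_n=-k\lambda^3\nu$. Under it, Young's inequality gives
$$\dot V+2\lambda V\le-\lambda V_0+\big[C_1\lambda(1+\phi_z)+m_s\phi-2k\lambda^3\phi_z\big]\nu^2,$$
with $C_1$ independent of $\kappa$, $k$ and $\lambda\ge1$. Fix $\kappa>6C_1$.

Where $|s|\le1/(\kappa\lambda)$ and $|z|\le1/2$, we have $m_s\phi\le-\kappa\lambda/6$, so the bracket is negative if $k\ge C_1$. Elsewhere $\phi_z\ge1/(8\kappa^2\lambda^2)$ and $|m_s\phi|\le3\kappa\lambda(1+\phi_z)$, so it is negative for a large $k$ independent of $\lambda$. Thus $M$ is a CCM of rate $\lambda$.

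The form $V$ is uniformly comparable to $|\hat\delta|^2+\lambda^{-6}\delta_n^2$, so $\alpha_2/\alpha_1=O(\lambda^{2n+2})$. Proposition 1 bounds $R(\lambda)$ above, and claim 3 of Theorem 1 bounds it below. ∎

*Proof of Theorem 2.* Use coordinates (6) centred at the equilibrium. Then $F(0,0)=0$, and $F_z,F_{zz}$ are independent near the origin. Suppose a controller achieves $\lambda$ and $R$. Our targets start at the origin, with $e_z(0)=0$ and $|e_y(0)|=\epsilon$ small, so $|e(t)|\le CRe^{-\lambda t}\epsilon$.

If $(F_y,F_z)$ is uncontrollable at the origin, the constant target has a nonzero adjoint solution with $pF_z\equiv0$. The proof of Lemma 1, with $T\to\infty$, gives $\lambda\le|F_y(0,0)|$.

Otherwise choose $K$ with $F_y+F_zK$ Hurwitz at the origin. There are a small closed ellipsoid $Y_0$ and a $\kappa>0$ such that
$$Q=\{y\in Y_0,\ |z-Ky|\le\kappa\}$$
lies in $\Omega$, the vectors $F_z,F_{zz}$ are independent on $Q$, and $F$ points strictly into $Y_0$ at points of $Q$ over $\partial Y_0$. So a target stays in $Q$ as long as $|z-Ky|\le\kappa$.

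For $\bar y\in Y_0$, choose $\bar p$ with $\bar pF_z=0\ne\bar pF_{zz}$ at $(\bar y,K\bar y)$. The implicit function theorem gives a smooth $Z(y,p)$, on a bounded open neighbourhood $\mathcal N$ of $(\bar y,\bar p)$, with
$$pF_z(y,Z)=0,\qquad|Z-Ky|\le\kappa.$$
Choose a basis of covectors $p^1,\dots,p^{n-1}$ with $(\bar y,p^j)\in\mathcal N$.

By compactness there are finitely many such patches, and constants $T>0$ and $\gamma\in(0,1)$, such that every $y\in Y_0$ has a patch with two properties:

* solutions of (6) from any $(y,p^j)$, along arcs in $Q$, stay in $\mathcal N$ for time $T$;
* $\max_j|p^jv|\ge\gamma|v|\sup_{\mathcal N}|p|$ for all vectors $v$.

Neither $T$ nor $\gamma$ depends on the controller.

We construct the target one interval at a time. At time $kT$ the error is already determined, because there is no preview. Take the patch of $y^\star(kT)$ and the index $j$ maximizing $|p^je_y(kT)|$. Continue the target for time $T$ by solving (6) from $p^j$, with
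$$z=(1-\theta)(Ky+\nu)+\theta Z(y,p),\qquad\theta=\min\{1,(t-kT)/\epsilon\},$$
where $\nu=z^\star(kT)-Ky^\star(kT)$. The target stays in $Q$, and $pF_z=0$ except for a time $\epsilon$. By (7),
$$|e_y((k+1)T)|\ge\gamma|e_y(kT)|-CR^2\epsilon^2.$$
After $N$ steps,
$$\gamma^N\epsilon-NCR^2\epsilon^2\le CRe^{-\lambda NT}\epsilon.$$
Divide by $\epsilon$, let $\epsilon\to0$, and then let $N\to\infty$. This gives $\lambda\le T^{-1}\log(1/\gamma)$. The statement about CCMs follows from Proposition 1. ∎
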